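\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathbb{C}}}
\renewcommand{\H}{{\mathbb{H}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ol}{\overline}

\begin{document}

\title[Iterative scheme for the Cauchy distribution]{An elementary convergence proof for the maximum likelihood iteration of the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okamura and Otobe showed that the maximum likelihood estimate of the location and scale of the Cauchy distribution is the only fixed point of a rational self-map of the upper half plane, and that all orbits approach it exponentially fast. This paper gives a short proof of their theorem which uses no function theory. Once the likelihood is known to have a maximizer, everything follows from one algebraic identity and the Cauchy--Schwarz inequality. The proof also yields an explicit rate, which is the same for all starting points, and the stability of the estimate.
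\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

The Cauchy distribution is a standard substitute for the Gaussian distribution when the data contain outliers. As it has no mean, its location $\mu\in\R$ and scale $\sigma>0$ cannot be estimated by the sample mean and variance, and one turns to the likelihood. The log-likelihood is not concave in $(\mu,\sigma)$, so neither the uniqueness of its maximizer nor the convergence of a numerical scheme is evident.

Copas \cite{Copas1975} proved the uniqueness, and Ferguson \cite{Ferguson1978} found the maximizer explicitly for three and four observations. McCullagh \cite{McCullagh1996} showed the advantage of treating $\mu+i\sigma$ as one point of the upper half plane $\H$. With this parameter, Okamura and Otobe \cite{OO} constructed a rational map $Q:\H\to\H$ and proved that its iterates converge exponentially fast to the estimate from every starting point. They conjugate $Q$ to a map $F$ of the unit disc, apply Schwarz's lemma, exclude its equality case, and bound $F(w)/w$ on a disc depending on the starting point. They then obtain the stability of the estimate from Rouch\'e's theorem.

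There is a parallel line of work in geometry. On the circle, the estimate is the conformal barycenter of Douady and Earle \cite{DE}; see \cite{CHMR}. The map $T$ below, whose square is $Q$, is a half-plane form of the iteration for this barycenter which Abikoff and Ye \cite{AY,Abikoff} studied at the suggestion of Milnor. According to Cantarella and Schumacher \cite{CS}, those works prove convergence but give no effective rate. The uniqueness also follows from geodesic convexity, which leads to other algorithms; see \cite{CS} and \v{S}evera \cite{Severa}.

The aim of this paper is to prove the theorem of \cite{OO} by linear algebra. In Section \ref{sec:framework} we derive the likelihood equation and an identity for difference quotients. In Section \ref{sec:fixed} we deduce from this identity a single inequality, which gives the uniqueness, the convergence, the rate and the stability. The passage to the disc, Schwarz's lemma and its equality case, the auxiliary function $F(w)/w$ and Rouch\'e's theorem are all dispensed with, and the proofs rely on none of the cited works. Section \ref{sec:properties} and the appendix are supplements on the size of the rate.

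The main idea is to attach to each $z\in\H$ a vector of residuals with mean zero, in such a way that one step of the scheme multiplies a measure of the distance between two points by the squared correlation of their residuals. Writing difference quotients as inner products is a classical device in Pick interpolation \cite{AM}. Our measure of distance was used for contraction estimates on $\H$ by Froese, Hasler and Spitzer \cite{FHS}. From \cite{OO} we keep two steps in shortened form: the compactness argument in Proposition \ref{prop:max}, and the observation \cite[Remark 3.5 (ii)]{OO} that the number $\lambda$ in Theorem \ref{main} is less than one.

\section{Complex form of the likelihood equation}\label{sec:framework}

Throughout the paper, as in \cite{OO}, $n\ge3$ and the sample $x=(x_1,\dots,x_n)$ consists of distinct real numbers. Its likelihood function is
\[
L(z):=\prod_{j=1}^n\frac{\Im z}{\pi|x_j-z|^2},\qquad z=\mu+i\sigma\in\H .
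\]
Operations on vectors in $\C^n$ are performed coordinatewise. We write $\E[f]:=\frac1n\sum_j f_j$ and $\|f\|^2:=\E[|f|^2]$, so that the Cauchy--Schwarz inequality reads $|\E[fg]|\le\|f\|\,\|g\|$.

For $z\in\C\setminus\R$, let
\begin{equation}\label{eq:q}
q(z):=z+\frac{1}{\E[(x-z)^{-1}]} .
\end{equation}
The denominator does not vanish, because the imaginary part of each $(x_j-z)^{-1}$ has the sign of $\Im z$. This is the map $q=z-nh/h'$ of \cite{OO}, where $h(z)=\prod_j(x_j-z)$. It satisfies $q(\ol z)=\ol{q(z)}$.

\begin{Prop}\label{prop:max}
$L$ attains its maximum on $\H$, and every maximizer $\theta$ satisfies $q(\theta)=\ol\theta$.
\end{Prop}

\begin{proof}
Let $2\delta$ be the smallest gap in the sample. All the distances $|x_j-z|$ are at least $\Im z$, and all but at most one are at least $\delta$. Hence
\[
\pi^nL(z)\le\min\Bigl\{\prod_{j}|x_j-z|^{-1},\ \delta^{2-2n}(\Im z)^{n-2}\Bigr\}.
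\]
So the set $\{L\ge L(i)\}$ is bounded and stays away from $\R$. It is therefore compact, and $L$ has a maximizer. At any maximizer $\theta$,
\[
0=\frac1n\frac{\partial\log L}{\partial z}(\theta)=\frac{1}{\theta-\ol\theta}+\E\bigl[(x-\theta)^{-1}\bigr],
\]
which means that $q(\theta)=\ol\theta$.
\end{proof}

We define the vector of residuals at $z\in\C\setminus\R$ by
\[
v_z:=\frac{x-q(z)}{x-z}=1-\frac{q(z)-z}{x-z}.
\]
Then \eqref{eq:q} says exactly that $\E[v_z]=0$. Also $v_{\ol z}=\ol{v_z}$, and $v_z\neq0$ since the $x_j$ are not all equal.

\begin{Lem}\label{lem:identity}
For all $z,w\in\C\setminus\R$,
\begin{equation}\label{eq:identity}
q(w)-q(z)=(z-w)\,\E[v_zv_w].
\end{equation}
\end{Lem}

\begin{proof}
Writing $z-w=(x-w)-(x-z)$, we have
\[
(z-w)v_zv_w=(x-q(w))v_z-(x-q(z))v_w .
\]
Now take means. Since $\E[v_z]=0$, we have $\E[(x-c)v_z]=\E[(x-z)v_z]=\E[x]-q(z)$ for every constant $c$, and likewise for $w$.
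\end{proof}

Let $T(z):=\ol{q(z)}$. The case $w=\ol z$ of \eqref{eq:identity} is
\begin{equation}\label{eq:im}
\Im T(z)=\|v_z\|^2\,\Im z .
\end{equation}
Thus $T$ maps $\H$ into $\H$, and so does $Q:=q\circ q=T\circ T$.

\section{Convergence of the iterative scheme}\label{sec:fixed}

The following is \cite[Theorem 3.2]{OO}, with explicit constants added in (ii) and (iii). We write $Q^m$ for the $m$-th iterate of $Q$.

\begin{Thm}\label{main}
(i) $L$ has exactly one maximizer $\hat\theta$ in $\H$, and $\hat\theta$ is the only solution of $z=Q(z)$ in $\H$.\\
(ii) The fixed point $\hat\theta$ is attracting. More precisely, $Q'(\hat\theta)=\lambda^2$, where
\[
\lambda:=\biggl|\frac1n\sum_{j=1}^n\biggl(\frac{x_j-\ol{\hat\theta}}{x_j-\hat\theta}\biggr)^{2}\biggr|<1 .
\]
(iii) For every $z\in\H$ there is a constant $C(z)$ such that
\[
|Q^m(z)-\hat\theta|\le C(z)\Bigl(\frac{1+\lambda}{2}\Bigr)^m,\qquad m\ge0 .
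\]
\end{Thm}

The same argument gives the stability of the estimate, \cite[Corollary 3.3]{OO}.

\begin{Cor}\label{stability}
$\hat\theta$ is a continuous function of the sample, on the set of samples with distinct entries.
\end{Cor}

Both statements come from one inequality. For $z,w\in\H$, put
\begin{equation}\label{eq:D}
D(z,w):=\frac{|z-w|^2}{\Im z\,\Im w}=\frac{|z-\ol w|^2}{\Im z\,\Im w}-4 .
\end{equation}
Let $e_w:=v_w/\|v_w\|$ and $\kappa(w):=\frac12\bigl(1+|\E[e_w^2]|\bigr)$, and note that $\kappa(w)\le1$.

\begin{Lem}\label{lem:contraction}
$D(T(z),T(w))\le\kappa(w)D(z,w)$ for all $z,w\in\H$.
\end{Lem}

\begin{proof}
Write $D=D(z,w)$, $D'=D(T(z),T(w))$, $a=|\E[e_ze_w]|$ and $b=|\E[e_z\ol{e_w}]|$. We insert \eqref{eq:identity}, for the pairs $(z,w)$ and $(z,\ol w)$, into the two expressions \eqref{eq:D} for $D'$. By \eqref{eq:im}, this gives
\begin{equation}\label{eq:ab}
D'=a^2D,\qquad D'+4=b^2(D+4).
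\end{equation}
For suitable $\alpha,\beta\in\C$ of modulus one, $a+b=\E[e_z(\alpha e_w+\beta\ol{e_w})]$. By the Cauchy--Schwarz inequality,
\[
(a+b)^2\le\|\alpha e_w+\beta\ol{e_w}\|^2=2+2\Re\bigl(\alpha\ol\beta\,\E[e_w^2]\bigr)\le4\kappa(w).
\]
Hence $a^2\le\kappa(w)$ or $b^2\le\kappa(w)$. As $\kappa(w)\le1$, in either case \eqref{eq:ab} gives $D'\le\kappa(w)D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{prop:max}, we may fix a maximizer $\hat\theta$, and $T(\hat\theta)=\hat\theta$. The coordinates of $v_{\hat\theta}=(x-\ol{\hat\theta})/(x-\hat\theta)$ are $n\ge3$ distinct points of the unit circle, so their squares are not all equal. Hence $\lambda=|\E[v_{\hat\theta}^2]|<1$ and $\kappa:=\kappa(\hat\theta)=(1+\lambda)/2<1$. Applying Lemma \ref{lem:contraction} $2m$ times with $w=\hat\theta$, we get
\[
D_m:=D(Q^m(z),\hat\theta)\le\kappa^{2m}D_0,\qquad z\in\H .
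\]
Let $t:=|Q^m(z)-\hat\theta|/\Im\hat\theta$. Since $\Im Q^m(z)\le(1+t)\Im\hat\theta$, we have $t^2\le(1+t)D_m$, and so $t\le D_m+\sqrt{D_m}$. This proves (iii) with $C(z)=(D_0+\sqrt{D_0})\,\Im\hat\theta$.

By (iii), $Q$ has no fixed point in $\H$ except $\hat\theta$. Every maximizer of $L$ is a fixed point by Proposition \ref{prop:max}, so (i) follows. Finally, letting $w\to z$ in \eqref{eq:identity} shows that $q'(z)=-\E[v_z^2]$. Hence $Q'(\hat\theta)=q'(\ol{\hat\theta})\,q'(\hat\theta)=\lambda^2$, which is (ii).
\end{proof}

\begin{remark}
The rate obtained in \cite{OO} depends on the starting point; see \cite[Remark 3.4]{OO}. Here only the factor $C(z)$ does. Our rate $\kappa$ is comparable with the local rate $\lambda^2$, in the sense that $(1-\lambda^2)/4\le1-\kappa\le1-\lambda^2$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{stability}]
Let $x^{(k)}\to x$, and denote by $\hat\theta_k$, $T_k$ and $\kappa_k(\cdot)$ the objects attached to $x^{(k)}$. Lemma \ref{lem:contraction} for $T_k$, with $z=\hat\theta_k$ and $w=\hat\theta$, reads
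\[
|\hat\theta_k-T_k(\hat\theta)|\le c_k|\hat\theta_k-\hat\theta|,\qquad
c_k:=\bigl(\kappa_k(\hat\theta)\,\Im T_k(\hat\theta)/\Im\hat\theta\bigr)^{1/2}.
\]
Hence $(1-c_k)|\hat\theta_k-\hat\theta|\le|T_k(\hat\theta)-\hat\theta|$. The defining formulae are continuous in the sample, so $T_k(\hat\theta)\to\hat\theta$ and $c_k\to\sqrt\kappa<1$. Therefore $\hat\theta_k\to\hat\theta$.
\end{proof}

\begin{remark}
In terms of function theory, $D'\le D$ is the Schwarz--Pick inequality, and Lemma \ref{lem:contraction} corresponds to a known refinement of it. A holomorphic self-map $F$ of the unit disc with $F(0)=0$ satisfies $|F(\zeta)|\le|\zeta|(|\zeta|+|F'(0)|)/(1+|F'(0)||\zeta|)$; see \cite[Lemma 2]{Osserman}. The constant $\kappa$ can also be extracted from that inequality after conjugating $q$ to the disc. The identity \eqref{eq:identity} makes this detour unnecessary.
\end{remark}

\section{Some properties of the rate}\label{sec:properties}

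For the two smallest sample sizes, the rate $\kappa=(1+\lambda)/2$ can be found without computing $\hat\theta$.

\begin{Prop}\label{prop:small}
(i) Let $n=3$. Then $\lambda=0$, and $D(T(z),\hat\theta)=D^2/(2D+4)$ with $D=D(z,\hat\theta)$. In particular, the constant $\kappa(\hat\theta)=1/2$ in Lemma \ref{lem:contraction} cannot be lowered.\\
(ii) Let $n=4$ and $x_1<x_2<x_3<x_4$. Then $\lambda=|1-2\chi|$ and $\kappa=\max\{\chi,1-\chi\}$, where
\[
\chi:=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)} .
\]
\end{Prop}

\begin{proof}
Let $u:=v_{\hat\theta}$. Since $|u_j|=1$ and $\sum_ju_j=0$, we also have $\sum_ju_j^{-1}=0$. Hence the coefficients of $t^{n-1}$ and of $t$ in $P(t):=\prod_j(t-u_j)$ vanish.

(i) Here $P(t)=t^3-u_1u_2u_3$, so $\E[u^2]=0$. Thus $u$ and $\ol u$ form an orthonormal basis of $\{f\in\C^3:\E[f]=0\}$. This space contains $e_z$, so $a^2+b^2=1$ in \eqref{eq:ab} with $w=\hat\theta$. It follows that $a^2=D/(2D+4)$, which tends to $1/2$ as $D\to\infty$.

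(ii) Here $P$ is even. The $u_j$ lie on the circle in cyclic order, so $u_3=-u_1$ and $u_4=-u_2$. M\"obius transformations preserve cross-ratios, and hence $\chi=-(u_2-u_1)^2/(4u_1u_2)$. Therefore $|1-2\chi|=|u_1^2+u_2^2|/2=\lambda$.
\end{proof}

\appendix
\section{A numerical example}

\begin{Exa}
For the sample $(-10065,-8678,-6,0)$, very slow convergence is reported in \cite[Appendix A]{OO}: after $10^4$ iterations the error is still about $14$. Proposition \ref{prop:small} accounts for this. We have $\chi=8322/87292002\approx9.5\times10^{-5}$, so that $Q'(\hat\theta)=(1-2\chi)^2\approx0.99962$. Even close to $\hat\theta$, $10^4$ iterations multiply the error only by about $0.02$. The slowness is thus due to the small cross-ratio of the sample, and it persists for good starting points.
\end{Exa}

\begin{thebibliography}{99}

\bibitem{Abikoff} W. Abikoff, Conformal barycenters and the Douady--Earle extension---a discrete dynamical approach, \emph{J. Anal. Math.} \textbf{86} (2002), 221--234.

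\bibitem{AY} W. Abikoff and T. Ye, Computing the Douady--Earle extension, \emph{Contemp. Math.} \textbf{211} (1997), 1--8.

\bibitem{AM} J. Agler and J. E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}, Graduate Studies in Mathematics 44, Amer. Math. Soc., 2002.

\bibitem{CS} J. Cantarella and H. Schumacher, Computing the conformal barycenter, arXiv:2004.03958.

\bibitem{CHMR} C. Ciobotaru, L. Hoessly, C. Mazza and X. Richard, Mean field repulsive Kuramoto models: phase locking and spatial signs, arXiv:1803.02647.

\bibitem{Copas1975} J. B. Copas, On the unimodality of the likelihood for the Cauchy distribution, \emph{Biometrika} \textbf{62} (1975), 701--704.

\bibitem{DE} A. Douady and C. J. Earle, Conformally natural extension of homeomorphisms of the circle, \emph{Acta Math.} \textbf{157} (1986), 23--48.

\bibitem{Ferguson1978} T. S. Ferguson, Maximum likelihood estimates of the parameters of the Cauchy distribution for samples of size 3 and 4, \emph{J. Amer. Statist. Assoc.} \textbf{73} (1978), 211--213.

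\bibitem{FHS} R. Froese, D. Hasler and W. Spitzer, Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem, \emph{Comm. Math. Phys.} \textbf{269} (2007), 239--257; arXiv:math-ph/0511050.

\bibitem{McCullagh1996} P. McCullagh, M\"obius transformation and Cauchy parameter estimation, \emph{Ann. Statist.} \textbf{24} (1996), 787--808.

\bibitem{OO} K. Okamura and Y. Otobe, Characterizations of the maximum likelihood estimator of the Cauchy distribution, arXiv:2104.06130.

\bibitem{Osserman} R. Osserman, A sharp Schwarz inequality on the boundary, \emph{Proc. Amer. Math. Soc.} \textbf{128} (2000), 3513--3517; arXiv:math/9712280.

\bibitem{Severa} P. \v{S}evera, The geometry of the maximum likelihood of Cauchy-like distributions, arXiv:2311.07165.

\end{thebibliography}

\end{document}
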